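# The price of $\mathcal H_2$ optimality in the peak output error of linear quadratic-output systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $\mathcal H_2$-optimal reduction of linear quadratic-output systems is motivated by a bound on the peak output error. We determine how close it comes to minimizing the worst-case peak error, for real, asymptotically stable systems and reduced models with $p$ outputs. There are three results. First, for all $R\ge r$, we construct a single-input system of order $O(R\log 2R)$ on which *every* model of order at most $R$ that satisfies the interpolatory $\mathcal H_2$-optimality conditions has relative error at least $1/4$, and at least $\sqrt{pr}/10$ times the best error of order $r$. Second, with $m$ inputs, the same holds with the factor $\sqrt{pr}/16$ for a system of order $n=mr$ with all poles at $-1$, at all reduced orders up to $n/16$. Third, on every system, a global $\mathcal H_2$ minimizer of any order $R\ge r$ loses at most the factor $\sqrt{2pr+3p+3}$. No factor below $\sqrt{2pr}$ is valid for all $R$.

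## 1. Introduction

A reduced model is useful if its output stays close to that of the system it replaces. Reduction methods seldom minimize the output error itself. They minimize a more tractable norm that bounds it, and one would like to know what this substitution costs.

We study this question for *linear quadratic-output* (LQO) systems
$$
\mathcal G:\quad \dot x=Ax+Bu,\quad x(0)=0,\qquad y_k=(Cx)_k+x^{\mathsf T}M_kx,\quad k=1,\dots,p, \tag{1.1}
$$
with $n$ states, $m$ inputs and symmetric $M_k$. Such outputs describe energies, variances and quadratic costs. A *reduced-order model* (ROM) $\widetilde{\mathcal G}$ is a system of the same form with fewer states. Throughout, all systems and ROMs are real and asymptotically stable.

Benner, Goyal and Pontes Duff [1] introduced an $\mathcal H_2$ norm for LQO systems and an output bound, which in the multi-output form of [10] reads
$$
\sup_{t\ge0}\|y(t)-\widetilde y(t)\|_\infty\le\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}\big(\|u\|_{\mathcal L_2}^2+\|u\|_{\mathcal L_2}^4\big)^{1/2}. \tag{1.2}
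$$
This bound is the stated reason for minimizing the $\mathcal H_2$ error in [10, 11]. Reiter, Gosea, Pontes Duff and Gugercin [11] proved that minimizers with simple poles satisfy mixed-multipoint tangential interpolation conditions, and designed the iteration LQO-IRKA to enforce them. Later work treats Riemannian optimization [12] and bilinear dynamics [3]. The $\mathcal L_2$ output error is studied in [6, 7].

The quantity that (1.2) is meant to control is the *worst-case peak error*
$$
\gamma(\mathcal G-\widetilde{\mathcal G})=\sup_{u\ne0}\frac{\sup_{t\ge0}\|y(t)-\widetilde y(t)\|_\infty}{(\|u\|_{\mathcal L_2}^2+\|u\|_{\mathcal L_2}^4)^{1/2}} .
$$
Let $\gamma_r(\mathcal G)$ be its infimum over ROMs of order $r$. For linear systems with one output, $\gamma$ equals the $\mathcal H_2$ norm (cf. Wilson [13]), so nothing is lost. For LQO systems, equivalence of norms only places an $\mathcal H_2$ minimizer of order $r$ within a factor $\sqrt{p(n+r+1)}$ of $\gamma_r$. We know of no better comparison, and of no lower bound. The closest result of that kind known to us is due to Knirsch, Petz and Plonka [8], who show that Frobenius-optimal and spectrally optimal rank-one Hankel approximations differ.

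We show that the true loss is of order $\sqrt{pr}$. In the worst case it cannot be avoided by choosing a better solution of the optimality conditions, or by raising the reduced order nearly to $n$. Section 2 derives two identities from the conditions of [11]. Section 3 uses them to prove the lower bounds: Theorem 3.1 rests on the mixed Hermite condition, and Theorem 3.2 on the mixed left-tangential condition. Section 4 gives the matching upper bound for global minimizers (Theorem 4.1) and shows that its leading constant is sharp (Theorem 4.2). Two proofs are deferred to the appendices.

## 2. Background and preliminary results

### 2.1. Kernels and model spaces

We work in the real Hilbert space $\mathcal L_2=\mathcal L_2((0,\infty);\mathbb R^m)$. For operators, $\|\cdot\|$ is the operator norm and $\|\cdot\|_{\mathsf F}$ is the Hilbert–Schmidt norm. We write $gg^*$ for the operator $w\mapsto\langle g,w\rangle g$.

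Given (1.1), define $F:\mathbb R^n\to\mathcal L_2$ by $(Fz)(t)=B^{\mathsf T}e^{A^{\mathsf T}t}z$. The *kernels* of $\mathcal G$ are $h_k=FC^{\mathsf T}e_k$ and $K_k=FM_kF^*$. If $w(s)=u(t-s)$ for $s\le t$ and $w(s)=0$ otherwise, then $x(t)=F^*w$, so
$$
y_k(t)=\langle h_k,w\rangle+\langle K_kw,w\rangle. \tag{2.1}
$$
The norm of [1, 10, 11] is $\|\mathcal G\|_{\mathcal H_2}^2=\sum_k(\|h_k\|^2+\|K_k\|_{\mathsf F}^2)$.

We call the range of $F$ the *model space* of the system. It is invariant under differentiation and left translation. Conversely, every $d$-dimensional space of smooth $\mathcal L_2$ functions that is invariant under differentiation is the model space of a system of order $d$. Indeed, a basis, written as the columns of $\Psi(t)$, satisfies $\Psi'=\Psi X$, so $\Psi(t)=\Psi(0)e^{Xt}$. Square integrability forces $X$ to be Hurwitz.

Let $P$ be the orthogonal projection onto a model space. As the output matrices vary, the kernels range over all $h_k=Ph_k$ and all self-adjoint $K_k=PK_kP$. Hence the best $\mathcal H_2$ approximation of any system $\mathcal G$ by a ROM with this model space has the kernels
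$$
\widetilde h_k=Ph_k,\qquad \widetilde K_k=PK_kP. \tag{2.2}
$$
The order of a ROM can always be raised, without changing its kernels, by adding uncontrollable states.

### 2.2. The worst-case peak gain

**Lemma 2.1.** *Every LQO system satisfies*
$$
\max_k\max\{\|h_k\|,\|K_k\|\}\le\gamma(\mathcal G)\le\max_k\big(\|h_k\|^2+\|K_k\|^2\big)^{1/2}.
$$

*Proof.* The upper bound follows from (2.1), the inequality $\|w\|\le\|u\|$ and Cauchy–Schwarz. For the lower bound, note that every compactly supported $w$ arises from an input of the same norm. Replace $w$ by $\alpha w$, and let $\alpha\to0$ or $\alpha\to\infty$. Such $w$ are dense and $K_k$ is self-adjoint, so we obtain $\|h_k\|$ and $\|K_k\|$, respectively. ∎

### 2.3. A review of the interpolatory optimality conditions

The transfer functions of (1.1) are
$$
G_1(s)=C(sI-A)^{-1}B,\qquad G_2(s_1,s_2)=M\big((s_1I-A)^{-1}B\otimes(s_2I-A)^{-1}B\big),
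$$
where $M$ has the rows $\operatorname{vec}(M_k)^{\mathsf T}$. A ROM with simple poles $-\sigma_i$ has the expansions
$$
\widetilde G_1(s)=\sum_i\frac{c_ib_i^{\mathsf T}}{s+\sigma_i},\qquad
\widetilde G_2(s_1,s_2)=\sum_{i,j}\frac{m_{ij}(b_i\otimes b_j)^{\mathsf T}}{(s_1+\sigma_i)(s_2+\sigma_j)}.
$$
By [11, Section 2], its inner product with any LQO system $\mathcal G$ is
$$
\langle\mathcal G,\widetilde{\mathcal G}\rangle_{\mathcal H_2}=\sum_ic_i^{\mathsf T}G_1(\sigma_i)b_i+\sum_{i,j}m_{ij}^{\mathsf T}G_2(\sigma_i,\sigma_j)(b_i\otimes b_j). \tag{2.3}
$$
Put $E_1=G_1-\widetilde G_1$ and $E_2=G_2-\widetilde G_2$. By [11, Theorem 3.1], an $\mathcal H_2$ minimizer with simple poles satisfies, for all $i,j$,
$$
E_1(\sigma_i)b_i=0,\qquad E_2(\sigma_i,\sigma_j)(b_i\otimes b_j)=0, \tag{2.4a}
$$
$$
c_i^{\mathsf T}E_1(\sigma_i)+\sum_l\Big[m_{il}^{\mathsf T}E_2(\sigma_i,\sigma_l)(I\otimes b_l)+m_{li}^{\mathsf T}E_2(\sigma_l,\sigma_i)(b_l\otimes I)\Big]=0, \tag{2.4b}
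$$
$$
c_i^{\mathsf T}E_1'(\sigma_i)b_i+\sum_l\Big[m_{il}^{\mathsf T}\partial_1E_2(\sigma_i,\sigma_l)(b_i\otimes b_l)+m_{li}^{\mathsf T}\partial_2E_2(\sigma_l,\sigma_i)(b_l\otimes b_i)\Big]=0. \tag{2.4c}
$$
These are the right-tangential, mixed left-tangential and mixed Hermite conditions.

To cover repeated poles as well, we call a ROM *stationary* if the gradient of $\|\mathcal G-\widetilde{\mathcal G}\|_{\mathcal H_2}^2$ with respect to its state-space matrices vanishes. Every local minimizer is stationary.

### 2.4. Two virial identities

We use two kinds of orthogonal groups on $\mathcal L_2$:

- *dilations*, $(U_\theta f)(t)=e^{\theta/2}f(e^\theta t)$;
- *input rotations*, $(U_\theta f)(t)=e^{\theta Z}f(t)$, where $Z=-Z^{\mathsf T}\in\mathbb R^{m\times m}$.

From here on, $\dot g$ and $\dot K$ denote the derivatives of $U_\theta g$ and $U_\theta KU_{-\theta}$ at $\theta=0$.

**Lemma 2.2.** *Let $C=0$. Let $\widetilde{\mathcal G}$ be a ROM of any order, and let $P$ project onto its model space. Suppose that $\widetilde{\mathcal G}$ is stationary, or that it has simple poles and satisfies (2.4a) together with (2.4c) for dilations, or with (2.4b) for rotations. Then (2.2) holds, and*
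$$
\mathcal V(P):=\sum_k\operatorname{tr}(PK_kP\dot K_k)=0. \tag{2.5}
$$

*Proof.* For simple poles, the functions $e^{-\sigma_it}b_i$ span the complexified model space. So (2.4a) says that $P(h_k-\widetilde h_k)=0$ and $P(K_k-\widetilde K_k)P=0$, which is (2.2). For a stationary ROM, (2.2) is stationarity in the output matrices. In both cases $\widetilde h_k=0$.

Define $\widetilde{\mathcal G}_\theta$ by replacing $(\widetilde A,\widetilde B)$ with $(e^\theta\widetilde A,e^{\theta/2}\widetilde B)$ for dilations, and with $(\widetilde A,\widetilde Be^{\theta Z^{\mathsf T}})$ for rotations. Its quadratic kernels are $U_\theta\widetilde K_kU_{-\theta}$. Let $f(\theta)=\langle\mathcal G-\widetilde{\mathcal G},\widetilde{\mathcal G}_\theta\rangle_{\mathcal H_2}$.

We claim that $f'(0)=0$. This is immediate for a stationary ROM. Otherwise, evaluate $f$ by (2.3).

- A dilation sends $(\sigma_i,b_i)$ to $(e^\theta\sigma_i,e^{\theta/2}b_i)$. The terms that come from differentiating the $b_i$ vanish by (2.4a). What remains is the sum over $i$ of $\sigma_i$ times the left side of (2.4c).
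- A rotation sends $b_i$ to $e^{\theta Z}b_i$. Then $f'(0)$ is the sum over $i$ of the left side of (2.4b) applied to $Zb_i$.

This proves the claim. Finally,
$$
f(\theta)=\sum_k\operatorname{tr}(U_{-\theta}K_kU_\theta\widetilde K_k)-\sum_k\operatorname{tr}(\widetilde K_kU_\theta\widetilde K_kU_{-\theta}).
$$
The second sum is even in $\theta$, so $f'(0)=-\mathcal V(P)$. ∎

Identity (2.5) is an analogue of the virial theorem. Our use of it is borrowed from the positive commutator method for excluding eigenvectors in spectral theory; see Mourre [9].

All our examples have $C=0$ and
$$
K_1=N+Lgg^*,\qquad K_2=\dots=K_p=N, \tag{2.6}
$$
where $L\ge0$ and $g$ lies in a model space of dimension $r$. Discarding $N$ leaves a ROM of order $r$, so Lemma 2.1 gives
$$
\gamma_r(\mathcal G)\le\|N\|. \tag{2.7}
$$
Testing $K_1-PK_1P$ on $g$ shows that any ROM satisfying (2.2) has
$$
\gamma(\mathcal G-\widetilde{\mathcal G})\,\|g\|^2\ge\langle Ng,g\rangle+L\|g\|^4-\langle NPg,Pg\rangle-L\|Pg\|^4. \tag{2.8}
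$$
Moreover, expanding the traces gives
$$
\mathcal V(P)=p\operatorname{tr}(PNP\dot N)+L\langle\dot NPg,Pg\rangle+2L\langle NPg,P\dot g\rangle+2L^2\|Pg\|^2\langle Pg,\dot g\rangle. \tag{2.9}
$$

## 3. Lower bounds for all models that satisfy the optimality conditions

### 3.1. A single-input obstruction from the mixed Hermite condition

The following theorem is our main result.

**Theorem 3.1.** *There is an absolute constant $C_0$ with the following property. For all integers $p\ge1$ and $R\ge r\ge1$, there is a single-input, $p$-output system $\mathcal G$ of order $n$, with $R<n\le C_0R\log 2R$, diagonal $A$, $C=0$ and $M_k\succeq0$, such that:*

1. *$1\le\gamma(\mathcal G)\le4$ and $\gamma_r(\mathcal G)\le10/\sqrt{pr}$;*
2. *$\gamma(\mathcal G-\widetilde{\mathcal G})\ge1$ for every ROM of order at most $R$ that is stationary, or that has simple poles and satisfies (2.4a) and (2.4c).*

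*Proof.* The complete argument is in Appendix A; its plan is as follows. We take $N$ to be the kernel of a weighted energy whose weight is a sawtooth in the logarithm of the decay rate. The sawtooth has $r$ abrupt rises, each followed by a long descent, and $g$ combines the $r$ modes at the rises.

Under dilation, $\dot N$ is minus a sum of $r$ rank-one projections, plus a small remainder. If the model space captures a fixed fraction of $g$, then the first term of (2.9) is negative and of size $pr$. The other terms are $O(L+L^2)$, and cannot balance it when $L\approx\frac23\sqrt{pr}$. So the ROM misses $g$, and its error is at least about $L$, whereas $\|N\|=O(1)$. ∎

For example, take $p=1$ and $r=\lceil100/\varepsilon^2\rceil$. We obtain single-input, single-output systems of arbitrarily large order $n$ on which this fixed number of states achieves relative error at most $\varepsilon$. A modal truncation suffices. Yet no solution of (2.4) achieves relative error below $1/4$ unless its order exceeds $n/(C_0\log2n)$.

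This covers every stable limit of LQO-IRKA that satisfies (2.4), whatever the initialization.

### 3.2. A multi-input obstruction from the mixed left-tangential condition

The poles of the system in Theorem 3.1 span many orders of magnitude. With several inputs, we can place all poles at one point and remove the logarithm.

**Theorem 3.2.** *For all $m,p,r\ge1$, there is a system $\mathcal G$ of order $n=mr$, with $m$ inputs, $p$ outputs, all poles at $-1$, $C=0$ and $M_k\succ0$, such that:*

1. *$1\le\gamma(\mathcal G)\le4$ and $\gamma_r(\mathcal G)\le16/\sqrt{pr}$;*
2. *$\gamma(\mathcal G-\widetilde{\mathcal G})\ge1$ for every ROM of order at most $n/16$ that is stationary, or that has simple poles and satisfies (2.4a) and (2.4b).*

*Proof.* Let $\psi_1,\dots,\psi_r$ be the orthonormal Laguerre functions with Laplace transforms $\sqrt2(s-1)^{j-1}/(s+1)^j$. Let $\Pi$ project onto their span. Put
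$$
D=\operatorname{diag}(1+i/m)_{i=1}^m,\qquad v=m^{-1/2}(1,\dots,1)^{\mathsf T},\qquad f_j=\psi_jv.
$$
In (2.6), take $N=\Pi\otimes D$ and $g=f_r$, and let $L>0$ solve $18L^2+76L=pr$.

The kernels are supported on the $mr$-dimensional model space $\operatorname{Range}(\Pi\otimes I)$ and are positive definite there. All poles of this space are at $-1$. The function $g$ lies in the $r$-dimensional model space spanned by the $f_j$. Also, $\|N\|=2$ and $\langle Ng,g\rangle\ge3/2$.

We use the rotations generated by $Z_{ij}=1/(i-j)$ for $i\ne j$ and $Z_{ii}=0$. Hilbert's inequality [5, Chapter VIII] gives $\|Z\|\le\pi$, so $\|\dot g\|\le\pi$. Comparing entries shows that $ZD-DZ=I/m-vv^{\mathsf T}$. Therefore
$$
\dot N=\frac1m\,\Pi\otimes I-\sum_{j=1}^rf_jf_j^*. \tag{3.1}
$$

Let $P$ belong to a ROM as in the statement, and put $a=\|Pg\|^2$. Multiplication of Laplace transforms by $(s-1)/(s+1)$ defines an isometry $W$ with $Wf_j=f_{j+1}$. Its adjoint is
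$$
W^*f=f-2\int_0^\infty e^{-s}f(\cdot+s)\,ds.
$$
This is a contraction that preserves every model space. Since $f_j=(W^*)^{r-j}g$, the function $f_j$ is no farther from $\operatorname{Range}P$ than $g$ is. Hence $\langle Pf_j,f_j\rangle\ge a$. Since $N\succeq f_jf_j^*$, it follows that $\langle NPf_j,Pf_j\rangle\ge a^2$. By (3.1),
$$
\operatorname{tr}(PNP\dot N)\le\frac{2\operatorname{rank}P}{m}-ra^2\le\frac r8-ra^2 .
$$

Suppose that $a\ge1/2$. Then the right side is at most $-ra^2/2$, so Lemma 2.2 and (2.9) give
$$
0\le-\tfrac12pr\,a^2+La+4\pi La^{1/2}+2\pi L^2a^{3/2}.
$$
Dividing by $a^2$, we obtain
$$
\tfrac12pr\le(2+8\sqrt2\,\pi)L+2\sqrt2\,\pi L^2<38L+9L^2=\tfrac12pr,
$$
a contradiction. So $a<1/2$, and (2.8) yields
$$
\gamma(\mathcal G-\widetilde{\mathcal G})\ge\tfrac32+L-2a-La^2\ge\Lambda:=\frac{3L+2}4 .
$$

We have $64\Lambda^2-pr=18L^2-28L+16>0$. Thus (2.7) gives $\gamma_r(\mathcal G)\le2\le16\Lambda/\sqrt{pr}$. Also, $\Lambda\le L+\frac32\le\gamma(\mathcal G)\le L+2\le4\Lambda$. Dividing all outputs by $\Lambda$ completes the proof. ∎

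## 4. A sharp upper bound for global minimizers

The loss found in Section 3 is the largest possible, up to a constant factor.

**Theorem 4.1.** *Let $\mathcal G$ be any LQO system with $p$ outputs, and let $R\ge r\ge1$. Every global minimizer $\widetilde{\mathcal G}$ of the $\mathcal H_2$ error among ROMs of order $R$ satisfies*
$$
\gamma(\mathcal G-\widetilde{\mathcal G})\le\sqrt{2pr+3p+3}\;\gamma_r(\mathcal G).
$$

Bounding a Frobenius error by the rank times a spectral norm is standard in low-rank estimation; see, e.g., [2]. Here an exchange of states removes the dependence on $R$.

*Proof.* Let $\widehat{\mathcal G}$ be any ROM of order $r$. Put $\varepsilon=\gamma(\mathcal G-\widehat{\mathcal G})$, and let $Q$ project onto its model space. By Lemma 2.1,
$$
\|(I-Q)h_k\|\le\varepsilon,\qquad\|K_k(I-Q)\|\le\varepsilon. \tag{4.1}
$$
Let $S$ project onto the sum of the model spaces of $\widetilde{\mathcal G}$ and $\widehat{\mathcal G}$. This sum is a model space of dimension at most $R+r$.

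Apply the real Schur form to differentiation on the quotient $\operatorname{Range}S/\operatorname{Range}Q$. It gives a chain of model spaces from $\operatorname{Range}Q$ to $\operatorname{Range}S$ whose dimensions increase by at most two at each step. Let $T$ project onto the last member of dimension at most $R$. Either $T=S$ or $\operatorname{rank}T\ge R-1$. In both cases, $\operatorname{rank}(S-T)\le r+1$ and $(S-T)Q=0$.

The two terms of $SK_kS-TK_kT=(S-T)K_kS+TK_k(S-T)$ are orthogonal. So (4.1) gives
$$
\|Sh_k-Th_k\|^2+\|SK_kS-TK_kT\|_{\mathsf F}^2\le(2r+3)\varepsilon^2.
$$
The $\mathcal H_2$ error of $\widetilde{\mathcal G}$ is at most that of the ROM with kernels $Th_k$ and $TK_kT$. The kernels of both models are supported on $\operatorname{Range}S$. By Pythagoras' theorem,
$$
\sum_k\Big(\|Sh_k-\widetilde h_k\|^2+\|SK_kS-\widetilde K_k\|_{\mathsf F}^2\Big)\le p(2r+3)\varepsilon^2. \tag{4.2}
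$$

Fix $k$ and put $X=K_k-\widetilde K_k$. Then $X(I-S)=K_k(I-S)$ has norm at most $\varepsilon$. Hence
$$
\|X\|^2\le\|SX\|^2+\varepsilon^2\le\|SXS\|^2+2\varepsilon^2\le\|SK_kS-\widetilde K_k\|_{\mathsf F}^2+2\varepsilon^2 .
$$
Likewise, $\|h_k-\widetilde h_k\|^2\le\|Sh_k-\widetilde h_k\|^2+\varepsilon^2$. Lemma 2.1 and (4.2) now give $\gamma(\mathcal G-\widetilde{\mathcal G})^2\le(2pr+3p+3)\varepsilon^2$. Take the infimum over $\widehat{\mathcal G}$. ∎

**Theorem 4.2.** *Let $R\ge r$ be a power of two, and let $0<\rho<\sqrt{pr(2-r/R)}$. There is a single-input, $p$-output system of order $R+r$ for which global $\mathcal H_2$ minimizers of order $R$ exist, and each of them satisfies $\gamma(\mathcal G-\widetilde{\mathcal G})\ge\rho\,\gamma_r(\mathcal G)>0$.*

*Proof.* See Appendix B. ∎

Let $\rho_*(p,r)$ be the least factor for which Theorem 4.1 holds for all systems and all $R\ge r$. Letting $R\to\infty$ in Theorem 4.2 gives
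$$
2pr\le\rho_*(p,r)^2\le2pr+3p+3 .
$$
For linear systems, Lemma 2.1 bounds the corresponding factor by $\sqrt p$. The growth in $r$ is therefore caused by the quadratic output.

## 5. Conclusion

A global $\mathcal H_2$ minimizer of order at least $r$ has worst-case peak error $O(\sqrt{pr})\,\gamma_r$, regardless of the number of states and inputs. No method whose output satisfies the conditions of [11] can improve the order of this guarantee. This remains so if the method may use a small constant multiple of $n/\log n$ states for one input, or $n/16$ states for many inputs.

These are worst-case statements about exact solutions of the conditions. They do not conflict with the good accuracy observed on the benchmarks of [11]. We have not optimized the constants $10$ and $16$. The sharp constant for $R=r$ and the necessity of the logarithm in Theorem 3.1 remain open.

## Appendix A. Proof of Theorem 3.1

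Let $m=1$. For $\xi\in\mathbb R$, put $\varphi_\xi(t)=\sqrt{2e^\xi}\exp(-e^\xi t)$ and $\Phi(\xi)=\varphi_\xi\varphi_\xi^*$. With $U_\theta$ the dilation group,
$$
\langle\varphi_\xi,\varphi_\zeta\rangle=\operatorname{sech}\tfrac{\xi-\zeta}2,\qquad U_\theta\varphi_\xi=\varphi_{\xi+\theta},\qquad\|\dot\varphi_\xi\|=\tfrac12 .
$$
We first record estimates that are uniform over all model spaces.

**Lemma A.1.** *Let $P$ project onto a scalar model space, and let $\kappa(\xi,\zeta)=\langle P\varphi_\xi,\varphi_\zeta\rangle$. Then $0\le\kappa\le1$, and*
$$
\tfrac12\kappa(\xi,\xi)\operatorname{sech}\tfrac{\xi-\zeta}2\le\kappa(\xi,\zeta)\le2\operatorname{sech}\tfrac{\xi-\zeta}2, \tag{A.1}
$$
$$
|\partial_1\kappa(\xi,\zeta)|\le\tfrac32\kappa(\xi,\zeta),\qquad|\partial_1\kappa(\xi,\xi)|\le\tfrac12\kappa(\xi,\xi). \tag{A.2}
$$

*Proof.* Let $q$ be the characteristic polynomial of differentiation on the space. It is real and Hurwitz. The Laplace transforms of the space are exactly the strictly proper rational functions with denominator $q$. Put $\Theta(s)=q(-s)/q(s)$, so that $|\Theta|\le1$ on the right half-plane. For $b>0$, write
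$$
\frac1{s+b}=\frac{1-\Theta(b)\Theta(s)}{s+b}+\frac{\Theta(b)\Theta(s)}{s+b}.
$$
The first term belongs to the transformed space, because $q(b)q(s)-q(-b)q(-s)$ vanishes at $s=-b$. The second term is orthogonal to that space, because it vanishes, with multiplicity, at the negatives of the roots of $q$. With $\beta(\xi)=\Theta(e^\xi)$, we obtain the classical reproducing kernel formula [4]:
$$
\kappa(\xi,\zeta)=\big(1-\beta(\xi)\beta(\zeta)\big)\operatorname{sech}\tfrac{\xi-\zeta}2 . \tag{A.3}
$$
The Schwarz–Pick lemma gives the first inequality in the chain
$$
|\beta'(\xi)|\le\tfrac12\big(1-\beta(\xi)^2\big)\le1-|\beta(\xi)|\le1-\beta(\xi)\beta(\zeta)\le2 .
$$
The logarithmic derivative of the $\operatorname{sech}$ factor has modulus at most $1/2$ and vanishes at $\xi=\zeta$. Now (A.1) and (A.2) follow from (A.3). The bound $\kappa\le1$ is Cauchy–Schwarz. ∎

Let $\eta\in(0,1)$ be a small absolute constant, fixed at the end. All $O$-constants in Steps 1–4 are absolute and independent of $\eta$.

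**Step 1: a continuous kernel.** Put $\ell=\lceil R/(\eta r)\rceil$, so that $1/\ell\le R/(r\ell)\le\eta$. For $i=1,\dots,r$, let $\xi_i=2\ell i$ and $I_i=[\xi_i,\xi_i+\ell]$. Let $\chi(\zeta)=1-(\zeta-\xi_i)/\ell$ on $I_i$, and let $\chi=0$ outside these intervals. Define
$$
N_0=\int\chi(\zeta)\Phi(\zeta)\,d\zeta,\qquad g=\frac1{\sqrt r}\sum_{i=1}^r\varphi_{\xi_i},\qquad L=\tfrac23\big(\sqrt{pr}-1\big).
$$
This choice of $L$ gives
$$
pr-3L-2L^2=\frac{pr}{10}+\frac{(\sqrt{pr}-10)^2}{90}\ge\frac{pr}{10}. \tag{A.4}
$$
The operator $\int_{\mathbb R}\Phi$ has the integral kernel $2/(t+s)$. Its norm is $2\pi$ by Hilbert's integral inequality [5, Chapter IX]. Thus $0\preceq N_0\preceq2\pi I$. Integration by parts gives
$$
\dot N_0=\int\chi\,\Phi'=-\sum_i\Phi(\xi_i)+\frac1\ell\sum_i\int_{I_i}\Phi\ \preceq\ -\sum_i\Phi(\xi_i)+\frac{2\pi}\ell I. \tag{A.5}
$$
We also need two elementary estimates. First,
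$$
\int_0^\ell\Big(1-\frac\zeta\ell\Big)\operatorname{sech}^2\frac\zeta2\,d\zeta=\frac4\ell\log\cosh\frac\ell2\ge2-\frac3\ell. \tag{A.6}
$$
Second, for $\zeta\in I_j$ we have $|\zeta-\xi_i|\ge\ell|i-j|$, so
$$
\sum_{i\ne j}\operatorname{sech}\tfrac{\xi_i-\zeta}2=O(e^{-\ell/2})=O(\ell^{-2}). \tag{A.7}
$$
Since all inner products $\langle\varphi_\xi,\varphi_\zeta\rangle$ are positive, it follows that
$$
1\le\|g\|^2\le1+O(\eta),\qquad\langle N_0g,g\rangle\ge2-3\eta. \tag{A.8}
$$

**Step 2: the virial estimate.** Let $P$ project onto any model space of dimension at most $R$. Put
$$
\tau=\frac1r\sum_i\kappa(\xi_i,\xi_i),\qquad
\Gamma=\frac1r\sum_i\langle N_0P\varphi_{\xi_i},P\varphi_{\xi_i}\rangle=\frac1r\sum_i\int\chi(\zeta)\kappa(\xi_i,\zeta)^2\,d\zeta .
$$
Cauchy–Schwarz, the lower bound in (A.1), and (A.6) give
$$
\tau^2\le\frac1r\sum_i\kappa(\xi_i,\xi_i)^2\le2\Gamma+O(\eta). \tag{A.9}
$$
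Let $\mathcal V_0(P)$ be the expression (2.9) with $N_0$ in place of $N$. We bound its four terms.

By (A.5) and $\operatorname{tr}(PN_0P)\le2\pi R$, the first two terms are controlled by
$$
\operatorname{tr}(PN_0P\dot N_0)\le-r\Gamma+\frac{4\pi^2R}\ell\le-r\Gamma+O(r\eta),\qquad\langle\dot N_0Pg,Pg\rangle\le O(\eta).
$$
For the third term, use (A.1) and (A.7) on each $I_j$, together with $\int\chi=r\ell/2$:
$$
\langle N_0Pg,Pg\rangle=\frac1r\int\chi(\zeta)\Big(\sum_i\kappa(\xi_i,\zeta)\Big)^2d\zeta\le\Gamma+O(\eta). \tag{A.10}
$$
The quantity $\langle N_0Pg,P\dot g\rangle$ is the same integral with one factor replaced by $\sum_i\partial_1\kappa(\xi_i,\zeta)$. By (A.2), it is at most $\frac32\Gamma+O(\eta)$.

For the fourth term, (A.1), (A.2) and (A.7) give
$$
\|Pg\|^2=\frac1r\sum_{i,j}\kappa(\xi_i,\xi_j)\le\tau+O(\eta),\qquad
|\langle Pg,\dot g\rangle|\le\frac1r\sum_{i,j}|\partial_1\kappa(\xi_i,\xi_j)|\le\frac\tau2+O(\eta). \tag{A.11}
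$$
By (A.9), the fourth term is therefore at most $2L^2\Gamma+O(L^2\eta)$. Adding the four bounds and using (A.4), we obtain
$$
\mathcal V_0(P)\le-(pr-3L-2L^2)\Gamma+O(pr\eta)\le pr\Big(-\frac\Gamma{10}+O(\eta)\Big). \tag{A.12}
$$

**Step 3: a finite realization.** Split the $I_i$ into $r\ell$ unit intervals, and apply the $d$-point Gauss–Legendre rule on each. Call the nodes $\zeta_\nu$ and the weights $\omega_\nu>0$. Define
$$
N=\sum_\nu\omega_\nu\chi(\zeta_\nu)\Phi(\zeta_\nu).
$$
Then $\dot N$ is the same rule applied to $\chi\Phi'$.

The integral kernel $2e^z\exp(-e^z(t+s))$ of $\Phi(z)$ is a holomorphic $\mathcal L_2$-valued function of $z$ for $|\operatorname{Im}z|<\pi/2$. Its norm is $1/\cos(\operatorname{Im}z)$. On each unit interval $\chi$ is affine. Hence $\chi\Phi$ and $\chi\Phi'$ extend to the disc of radius one about the midpoint, with Hilbert–Schmidt norm $O(1)$.

Their Taylor polynomials of degree $2d-1$ thus have error $O(4^{-d})$ on the interval. The rule integrates these polynomials exactly and has positive weights, so
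$$
\delta:=\|N-N_0\|_{\mathsf F}+\|\dot N-\dot N_0\|_{\mathsf F}=O(r\ell\,4^{-d}).
$$
Choose $d=O(\log2r\ell)$ so that $\delta\le(r\ell)^{-2}\le\eta$. We have $\|N_0\|_{\mathsf F}\le r\ell$, $\|\dot N_0\|_{\mathsf F}\le2r$, $\|\dot g\|\le\sqrt r$ and $L\sqrt r\le pr$. Comparing the terms of (2.9) therefore gives
$$
|\mathcal V(P)-\mathcal V_0(P)|=O(pr\ell\,\delta)=O(p\eta). \tag{A.13}
$$

To realize (2.6), use one state $x_\xi$ with $dx_\xi/dt=-e^\xi x_\xi+\sqrt{2e^\xi}\,u$ for each $\xi\in\{\zeta_\nu\}\cup\{\xi_i\}$. Every output contains $\sum_\nu\omega_\nu\chi(\zeta_\nu)x_{\zeta_\nu}^2$, and the first also contains $\frac Lr(\sum_ix_{\xi_i})^2$. This system has the stated structure and order $n=r+r\ell d>R$.

**Step 4: the error.** Let $P$ belong to a ROM as in the theorem. Lemma 2.2 gives $\mathcal V(P)=0$, so $\Gamma=O(\eta)$ by (A.12) and (A.13). Then (A.9)–(A.11) and $\delta\le\eta$ give
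$$
\|Pg\|^4=O(\eta),\qquad\langle NPg,Pg\rangle=O(\eta).
$$
By (2.8) and (A.8),
$$
\gamma(\mathcal G-\widetilde{\mathcal G})\ge(L+2)(1-O(\eta)).
$$
By (A.8), the same lower bound holds for $\gamma(\mathcal G)=\|K_1\|$. We also have $\gamma(\mathcal G)\le(L+2\pi)(1+O(\eta))$, and $\gamma_r(\mathcal G)\le2\pi+\eta$ by (2.7).

Put $\Lambda=0.95(L+2)$. Note that $L+2\ge\frac23\sqrt{pr}$ and $3\pi/0.95<10$. For a sufficiently small absolute $\eta$, we conclude that
$$
\gamma(\mathcal G-\widetilde{\mathcal G})\ge\Lambda,\qquad\Lambda\le\gamma(\mathcal G)\le4\Lambda,\qquad\gamma_r(\mathcal G)\le\frac{10\Lambda}{\sqrt{pr}}.
$$
Since $r\ell\le2R/\eta$, the order is at most $C_0R\log2R$ for an absolute $C_0$. Dividing all outputs by $\Lambda$ completes the proof. ∎

## Appendix B. Proof of Theorem 4.2

Choose $L$ with $\rho<L<\sqrt{pr(2-r/R)}$. Let $\Omega$ be the normalized Sylvester–Hadamard matrix of size $R$. It is symmetric and orthogonal, with entries $\pm R^{-1/2}$. For $\Delta>0$, put $\xi_j=j\Delta$ for $j=1,\dots,R+r$. In (2.6), take
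$$
N=\sum_{i,j\le R}\Omega_{ij}\varphi_{\xi_i}\varphi_{\xi_j}^*,\qquad g=\frac1{\sqrt r}\sum_{j>R}\varphi_{\xi_j}.
$$
This system has order $R+r$. Its output matrices are $M_1=\operatorname{diag}(\Omega,\frac Lr\mathbf 1\mathbf 1^{\mathsf T})$ and $M_k=\operatorname{diag}(\Omega,0)$ for $k\ge2$.

By (2.2), minimizing the $\mathcal H_2$ error amounts to maximizing
$$
J(P)=\sum_k\|PK_kP\|_{\mathsf F}^2=\sum_k\operatorname{tr}(M_k\Xi M_k\Xi),\qquad\Xi=[\kappa(\xi_i,\xi_j)]_{i,j},
$$
over model spaces of dimension at most $R$.

The maximum is attained. To see this, take a maximizing sequence and the corresponding polynomials $q$ from Lemma A.1. Pass to a subsequence along which the degree is constant and the roots converge on the Riemann sphere. Roots that tend to infinity contribute a factor tending to $1$ to $\Theta$. Roots that tend to the imaginary axis form an even or odd polynomial in the limit, and contribute $\pm1$. So $\Theta$ converges on the positive axis, up to sign, to the function of a model space of dimension at most $R$. By (A.3), this space maximizes $J$.

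Now let $\Delta\to\infty$ with all other parameters fixed. The Gram matrix of the $\varphi_{\xi_j}$ tends to the identity, so $\|N\|\to1$ and $\|g\|\to1$. By (A.1), the off-diagonal entries of $\Xi$ tend to zero uniformly in $P$. Put
$$
\mu=\sum_{j\le R}\Xi_{jj},\qquad\tau=\frac1r\sum_{j>R}\Xi_{jj}\in[0,1].
$$
Then $\mu+r\tau=\operatorname{tr}\big(P\sum_j\Phi(\xi_j)\big)\le R+o(1)$. Using $\tau^2\le\tau$, we obtain, uniformly in $P$,
$$
J(P)=\frac{p\mu^2}R+L^2\tau^2+o(1)\le pR-\Big(2pr-\frac{pr^2}R-L^2\Big)\tau+o(1).
$$
The bracket is positive. The span of $\varphi_{\xi_1},\dots,\varphi_{\xi_R}$ has $\mu=R$, and so achieves $J\ge pR-o(1)$. Hence every maximizer has $\tau=o(1)$, and therefore $\|Pg\|^2=\tau+o(1)=o(1)$.

By (2.8) and (2.7), every global minimizer satisfies $\gamma(\mathcal G-\widetilde{\mathcal G})\ge L-o(1)$, while $\gamma_r(\mathcal G)\le1+o(1)$. This gives the claimed inequality for large $\Delta$. Finally, $\gamma_r(\mathcal G)>0$ by Theorem 4.1. ∎
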